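\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Sampled-data Neumann boundary feedback for the viscous Burgers' equation: a logarithmic growth barrier and sharp boundedness thresholds in 1D}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which Neumann boundary feedback laws globally stabilize the viscous Burgers' equation when the measurements are sampled or delayed. In one dimension (1D), consider a monotone, odd, locally Lipschitz law of polynomial growth, with positive gain at the origin, applied at both ends. We prove that it is globally stabilizing under all sufficiently fast sampling schedules if and only if it grows at most logarithmically. The standard cubic law has unbounded solutions for every sampling period. After saturation and a reduction of the gain, it is globally exponentially stabilizing for any prescribed sampling period or delay. For laws asymptotic to $\kappa\,\mathrm{sgn}(s)\log|s|$, we show that the signed logarithm of a large solution follows a scalar integrator. Hence all solutions are ultimately bounded when $\kappa\tau$ is below a threshold, and some are unbounded when it is above. The threshold is $2$ for sampling with period $\tau$, $\pi/2$ for a constant delay $\tau$, and $3/2$ for arbitrary delays bounded by $\tau$, for every viscosity and every constant target. On smooth two-dimensional (2D) domains, the cubic law also fails for every sampling period, and a bounded switched version of it is globally exponentially stabilizing for small periods.
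\end{abstract}

\section{Introduction.}
Our subject is the 1D viscous Burgers' equation with two Neumann inputs,
\begin{align}
y_t-\nu y_{xx}+yy_x&=0,\quad (x,t)\in(0,1)\times(0,\infty),\label{eq1}\\
y_x(0,t)=u_0(t),\qquad y_x(1,t)&=u_1(t),\quad t>0,\label{eq2}\\
y(\cdot,0)&=y_0\in C[0,1],\label{eq3}
\end{align}
where $\nu>0$. The aim is to drive $y$ to a given constant $w_d\in\mathbb R$. We write $w=y-w_d$ and $w_0=y_0-w_d$. With zero inputs every constant is stationary, so $w_d$ is not asymptotically stable.

Krstic \cite{Kr} obtained global stabilization with a cubic boundary feedback, and Balogh and Krstic \cite{BK} proved well-posedness and $H^1$ stability. In the form used in \cite{KP1,SK}, the feedback is $u_0=\gamma_0(w(0,t))$, $u_1=-\gamma_1(w(1,t))$, with
\begin{equation}\label{cubic}
\gamma_i(s)=\frac1\nu\Big((c_i+w_d)s+\frac{2}{9c_i}s^3\Big),\qquad c_i>0,\quad w_d\ge0 .
\end{equation}
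Kundu and Pani analyzed its finite element approximation \cite{KP1} and extended it to 2D \cite{KP2}.

Singh and Kundu \cite{SK} asked whether the stabilization survives discretization in time. Their finite element $\theta$-scheme keeps the energy estimate for $\theta\in[\frac12,1]$, with any step size and any initial state. That scheme evaluates the feedback at $\theta W^{n+1}+(1-\theta)W^n$, where $W^n$ approximates $w(t_n)$. Thus the input on a time step depends on the state at the end of the step. A digital controller knows only the past. It applies
\begin{equation}\label{loop}
u_0(t)=\gamma_0\big(w(0,\sigma(t))\big),\qquad u_1(t)=-\gamma_1\big(w(1,\sigma(t))\big),\qquad t-\tau\le\sigma(t)\le t,
\end{equation}
to the equation itself. We take up the question of \cite{SK} for this closed loop.

Fast sampling is known to preserve boundary stabilization for linear parabolic equations \cite{KK,RDK}. There are also results for globally Lipschitz nonlinearities \cite{KM,SF}, and local results for semilinear equations \cite{Liu}. For Burgers' equation, the closest work is that of Pan, Wang and Fridman \cite{PWF}. They construct observer-based sampled-data controllers and prove regional stability. In \cite{Aa}, a Burgers equation with delay is shown to be stable under a bound on the delay that depends on the initial state. We know of no earlier result on sampled or delayed boundary feedback for Burgers' equation in which one $\tau$ serves all initial states. Small delays can destabilize boundary-damped waves through high frequencies \cite{DLP}. The instability found here is caused by large amplitudes.

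We prove the following for monotone laws that are admissible in the sense defined below.
\begin{itemize}
\item Laws of at most logarithmic growth are globally stabilizing whenever the product of the gain and $\tau$ is small. For bounded laws the stability is globally exponential (Theorem \ref{T:stab}).
\item The cubic law \eqref{cubic} and all linear laws have unbounded solutions for every sampling period. If $\gamma_0=\gamma_1$ is odd and of polynomial growth, logarithmic growth is necessary and sufficient for global stabilization under all sufficiently fast sampling schedules (Theorem \ref{T:nec}).
\item For laws asymptotic to $\kappa\,\mathrm{sgn}(s)\log|s|$, large solutions are governed by the scalar equation $X'=-\kappa X(\sigma(t))$ (Theorem \ref{T:red}). Its classical stability constants $2$, $\pi/2$ and $3/2$ are the exact thresholds in $\kappa\tau$ between ultimate boundedness and the existence of unbounded solutions (Theorem \ref{T:sharp}).
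\item On smooth 2D domains, the cubic law of \cite{KP2,SK} fails for every sampling period. A bounded switched version is globally exponentially stabilizing for small $\tau$ (Theorems \ref{T:2da} and \ref{T:2db}).
\end{itemize}
The mechanism is the following. When $y$ is large and positive, $x=0$ is an inflow boundary, and there $y_t\approx-yy_x=-u_0y$. The input therefore prescribes the growth rate of $\log y$. A bounded input is enough for exponential decay, while a large input held for a fixed time produces an exponentially large overshoot.

The following notation is used throughout.
\begin{itemize}
\item $\norm{\cdot}$ and $\norm{\cdot}_\infty$ are the $L^2$ and supremum norms in space, $\partial_n$ is the outward derivative, and $\ell(s)=\mathrm{sgn}(s)\log(1+|s|)$.
\item With $y^\pm=\max\{\pm y,0\}$, we set
\[
M(t)=\max_x y^+,\quad m(t)=\max_x y^-,\quad H=\max\{M,m\}=\norm{y}_\infty,\quad S=\min\{M,m\}.
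\]
\item A law $\gamma:\mathbb R\to\mathbb R$ is \emph{admissible} if it is locally Lipschitz and nondecreasing, $\gamma(0)=0$, and $\liminf_{s\to0}\gamma(s)/s>0$. All laws below are admissible.
\item A \emph{$\tau$-timing} is a measurable $\sigma:[0,\infty)\to[0,\infty)$ for which there are $0=t_0<t_1<\cdots\to\infty$ with $t-\tau\le\sigma(t)\le t_n$ on $[t_n,t_{n+1})$. It is a \emph{sampling schedule} if $\sigma(t)=t_n$ there. Examples are \emph{periodic sampling}, $\sigma(t)=\tau\lfloor t/\tau\rfloor$, and \emph{constant delay}, $\sigma(t)=(t-\tau)^+$.
\end{itemize}

Section 2 collects a priori estimates. Section 3 proves global stabilization. Section 4 describes large solutions and derives the necessary condition and the thresholds. Section 5 treats the 2D equation.

\section{A Priori Estimates.}
\subsection{Existence and Uniqueness.}
Let $u_0,u_1$ be bounded and measurable. A solution is a weak solution of \eqref{eq1}--\eqref{eq3} in $C([0,1]\times[0,T])\cap L^2(0,T;H^1)$. With the Neumann heat kernel $G$, it satisfies
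\[
y(x,t)=\int_0^1G(x,\xi,t)y_0\,d\xi+\int_0^t\!\Big(\int_0^1G_\xi(x,\xi,t-r)\frac{y^2}2d\xi+\Big[G(x,\xi,t-r)\Big(\nu u_\xi-\frac{y^2}2\Big)\Big]_{\xi=0}^{\xi=1}\Big)dr .
\]
Both $G$ and $\int|G_\xi|d\xi$ are $O(t^{-1/2})$ for small $t$. The contraction principle gives a unique local solution, which continues while it is bounded. It depends continuously, in the supremum norm, on $y_0\in C[0,1]$ and $u_i\in L^3$. Lemma \ref{L:basic}(a) below makes it global. The closed loop \eqref{loop} is then solved successively on the intervals $[t_n,t_{n+1}]$.

The solution is smooth if $y_0$ is smooth and constant near the endpoints, and the inputs are smooth and vanish near the initial time \cite{LSU}. Any data can be approximated by such data without increasing the bound on $|u_i|$. In the proofs of Lemmas \ref{L:basic}(c), \ref{L:time} and \ref{L:int}, we argue with smooth solutions and pass to the limit.

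We use the following \textbf{comparison principle}. Let $Y$ be continuous, with $Y_x$ bounded, and let $Y_t-\nu Y_{xx}+bY_x\ge0$ weakly, where $b=Y$ or $b=y$. Suppose that $y\le Y$ initially, and that $\partial_ny\le\partial_nY$ at almost all boundary points and times where $y>Y$. Then $y\le Y$. Indeed, testing with $z=(y-Y)^+$ gives
\[
\tfrac12\tfrac{d}{dt}\norm z^2+\nu\norm{z_x}^2\le\norm y_\infty\norm{z_x}\norm z+\norm{Y_x}_\infty\norm z^2,
\]
and Gronwall's inequality applies. We take $b=Y$ unless we say otherwise.

The \textbf{reflection} $y(x,t)\mapsto-y(1-x,t)$ preserves \eqref{eq1}. It exchanges $M$ with $m$ and $u_0$ with $u_1$. In \eqref{loop} it replaces $w_d$ by $-w_d$ and $\gamma_i(s)$ by $-\gamma_{1-i}(-s)$. Every one-sided statement below thus has a reflected version.

\subsection{Growth, Decay and Continuity in Time.}
The first lemma holds for arbitrary inputs. Part (c) is Oleinik's one-sided estimate \cite{Ol}, adapted to Neumann data.

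\begin{lemma}\label{L:basic}
Let $U>0$ and $|u_0|,|u_1|\le U$ on $[s,t]$. Then:
\begin{itemize}
\item[(a)] $M(t)\le(M(s)+3U+2\nu)e^{U(t-s)}$.
\item[(b)] If $u_0\ge p>0$ on $[s,t]$, then $M(t)\le e^{-p(t-s)}M(s)+4U+2\nu U/p$.
\item[(c)] $y_x(\cdot,t)\le\max\{U,1/(t-s)\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $u_0\ge p$ with $|p|\le U$. Set $Y=A+px+Ux^2$, where
\[
A'=-pA+2U(|p|+\nu),\qquad A(s)=M(s)+U .
\]
Since $A'>0$ when $A=U$, we have $A\ge U$ and $Y\ge0$. Also $|Y-A|\le2U$. Hence $YY_x\ge pY\ge pA-2U|p|$, and $Y$ is a supersolution. Moreover $Y_x(0)=p\le u_0$ and $Y_x(1)\ge U\ge u_1$. Therefore $M\le A+2U$. Solving for $A$ gives (b), and gives (a) with $p=-U$.

The derivative $z=y_x$ has boundary values $u_0,u_1$ and solves
\begin{equation}\label{zeq}
z_t+yz_x+z^2=\nu z_{xx}.
\end{equation}
The function $r\mapsto\max\{U,1/(r-s)\}$ is a supersolution, which proves (c).
\end{proof}

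Next, we estimate the error caused by an old measurement. We use the two-point maximum principle of Kruzhkov, in the form of \cite{AC}.

\begin{lemma}\label{L:time}
For each $R$ there are $C,\mu>0$, depending only on $R$ and $\nu$, with the following property. If $|y|\le R$, $|w|\le E$ and $|u_i|\le U$ on $[s,t]$, then for $s\le r\le r'\le t$ with $r'-r\le\tau$,
\[
\norm{y(r')-y(r)}_\infty\le C(\tau+\sqrt\tau)U+C(1+\tau)Ee^{-\mu(r-s)} .
\]
\end{lemma}
\begin{proof}
We may assume $U>0$, and we enlarge $R$ so that it also bounds the smooth approximations. Define $f$ by $f(0)=0$ and $f'(h)=e^{(2R+1)(1-h)/(4\nu)}$. On $[0,1]$ we have $f'\ge1$ and $4\nu f''+2Rf'\le-1$. With $\mu=1/(1+f(1))$, put
\[
\omega(h,r)=2Uf(h)+2Ee^{-\mu(r-s)}(1+f(h)).
\]
Then $\omega_h>U$ and $\omega_r>4\nu\omega_{hh}+2R\omega_h$.

Suppose that $\pm(y(x',r)-y(x,r))-\omega(x'-x,r)$ has a positive maximum over $0\le x\le x'\le1$, $s\le r\le t$. It is not attained where $r=s$ or $x=x'$. Since $\omega_h>U$, it is not attained where $x=0$ or $x'=1$. At the maximum we thus have
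\[
\pm y_x(x')=\pm y_x(x)=\omega_h,\qquad \pm\big(y_{xx}(x')-y_{xx}(x)\big)\le4\omega_{hh}.
\]
Equation \eqref{eq1} gives $\omega_r\le4\nu\omega_{hh}+2R\omega_h$, a contradiction. So $|y(x',r)-y(x,r)|\le\omega(|x'-x|,r)$.

Fix $x$ and let $h=\min\{1,\sqrt\tau\}$. Take a smooth $\chi\ge0$ of integral one, supported in a subinterval of $[0,1]$ of length $h$ that contains $x$, with $\int|\chi^{(k)}|\le Ch^{-k}$ for $k=1,2$. Then
\[
\frac d{dt}\int\chi y=\nu\int\chi''\,(y-y(x))+\frac12\int\chi'\,(y^2-y(x)^2),
\]
which is at most $Ch^{-2}\omega(h,r)$ in absolute value on $[r,r']$. Hence $|y(x,r')-y(x,r)|\le C(1+\tau)\omega(h,r)$. The claim follows because $(1+\tau)h\le\tau+\sqrt\tau$.
\end{proof}

\section{Global Stabilization.}
In this section, $\gamma_i(s)=O(\log|s|)$ as $|s|\to\infty$. Equivalently, for some $K\ge1$,
\begin{equation}\label{log}
|\gamma_i(s-w_d)|\le K\log Q\quad\text{whenever } |s|\le Q,\ Q\ge2 .
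\end{equation}
We close the loop \eqref{loop} with the laws $\eps\gamma_i$, where $0<\eps\le1$, and set $T_0=1/(2K\eps)$. Constants depend only on $\nu,w_d,\gamma_0,\gamma_1$. The first lemma needs no restriction on $\tau$.

\begin{lemma}\label{L:growth}
If $Q\ge2$ and $H\le Q$ on $[(t-\tau)^+,t]$, then $H\le CQ^2$ on $[t,t+T_0]$. If the laws are bounded, then $H\le CQ$ there.
\end{lemma}
\begin{proof}
Let $Q'$ be the maximum of $H$ on $[t,t+T_0]$, and assume $Q'>Q$. Lemma \ref{L:basic}(a) with $U=\eps K\log Q'$ gives $Q'\le(Q+3K\log Q'+2\nu)\sqrt{Q'}$. Hence $Q'\le CQ^2$. For bounded laws, use $U=C\eps$ instead.
\end{proof}

The proof of the next theorem compares the present state with its maximum over a past window, as in Razumikhin's method \cite{HV}. Trading gain against delay is a familiar device for finite-dimensional systems; see \cite{MMN}.

\begin{theorem}\label{T:stab}
Let $\gamma_0,\gamma_1$ be admissible and $O(\log|s|)$. There are $\delta,\alpha,C>0$ and $q\ge0$ such that the following holds. If $0<\eps\le1$ and $\eps\tau\le\delta$, then for every $\tau$-timing and every $y_0\in C[0,1]$, the closed loop with the laws $\eps\gamma_i$ satisfies
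\[
\norm{w(t)}_\infty\le C(1+\norm{w_0}_\infty)^q\,e^{-\alpha\eps t}\norm{w_0}_\infty,\qquad t\ge0 .
\]
If $\gamma_0,\gamma_1$ are bounded, one can take $q=0$.
\end{theorem}
\begin{proof}
We require $\delta\le1/(4K)$, so that $\tau\le T_0/2$. We use an elementary fact, proved by induction over the intervals $[nT,(n+1)T]$. If $f\ge0$ is continuous, $0<\rho<1$, $R\ge0$, and $f(t)\le\rho\max\{R,\max_{[t-T,t]}f\}$ for $t\ge T$, then
\begin{equation}\label{raz}
f(t)\le\max\Big\{R,\ \rho^{t/T-1}\max_{[0,T]}f\Big\},\qquad t\ge0 .
\end{equation}

\textbf{Step 1: large states decay.} Let $T_1=2/\eps$, so that $T_1\ge T_0+\tau+1$. Suppose that $t\ge T_1$ and $H\le Q$ on $[t-T_1,t]$. Here $Q\ge R$, and $R$ is a large constant. The inputs are bounded by $U=\eps K\log Q$ on $[t-T_0-1,t]$, and $e^{UT_0}=\sqrt Q$.

Assume $M(t)>Q/2$. For $r\in[t-T_0,t]$, Lemma \ref{L:basic}(a) gives $M(r)\ge\frac12\sqrt Q-3U-2\nu$. By Lemma \ref{L:basic}(c), the left sensor sees this maximum:
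\[
y(0,r)\ge\tfrac12\sqrt Q-4U-2\nu-1\ge w_d+1 .
\]
Hence $u_0\ge\eps\gamma_0(1)$ on $[t-T_0/2,t]$, and Lemma \ref{L:basic}(b) yields
\[
M(t)\le e^{-\gamma_0(1)/(4K)}Q+C\log Q .
\]
The reflected argument applies to $m$. For large $R$, we obtain $H(t)\le\rho Q$ with a constant $\rho\in[\frac12,1)$. By \eqref{raz},
\begin{equation}\label{absorb}
H(t)\le\max\{R,\ \rho^{t/T_1-1}F\},\qquad F=\max\Big\{R,\max_{[0,T_1]}H\Big\}.
\end{equation}
Since $T_1=4KT_0$, Lemma \ref{L:growth} gives $F\le C(1+\norm{w_0}_\infty)^{q+1}$, with $q=0$ for bounded laws. In particular, there is $R_1\ge R$, independent of $\delta$, such that $H\le R_1$ for all time if $\norm{w_0}_\infty\le1$.

\textbf{Step 2: bounded states decay.} Choose constants with $0<c\le\gamma_i(s)/s\le C_\gamma$ for $0<|s|\le R_1+|w_d|$. Let $T_2=4N/\eps$ with $N\ge1$. Suppose $H\le R_1$ and $|w|\le E$ on $[t-T_2,t]$. Then $|u_i|\le\eps C_\gamma E$ on $[t-3N/\eps,t]$. Put $r_0=t-N/\eps$. For $r\in[r_0,t]$ and $i=0,1$, Lemma \ref{L:time} gives
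\begin{equation}\label{meas}
|w(i,\sigma(r))-w(i,r)|\le CE\big(\delta+\sqrt\delta+\eps^{-1}e^{-\mu N/\eps}\big)\le E/4,
\end{equation}
provided $\delta$ is small and $N$ is large. This choice is independent of $\eps$, because $\eps^{-1}e^{-\mu N/\eps}\le1/(\mu N)$.

Let $g=\eta e^{\lambda x}$, where $\lambda=(R_1+1)/\nu$ and $\eta>0$ is so small that $g\le\frac12$ and $g'\le c/2$. Then $\nu g''-R_1g'\ge\beta:=\eta\lambda$. Therefore
\[
Y=w_d+E/4+a(r)(1-\eps g(x)),\qquad a(r)=2Ee^{-\beta\eps(r-r_0)},
\]
is a supersolution with $b=y$, and $y\le Y$ at time $r_0$. If $y>Y$ at an endpoint $i$, then \eqref{meas} gives $w(i,\sigma(r))\ge a/2$. So $\partial_ny\le-\eps ca/2\le\partial_nY$ there. Comparison and reflection give
\begin{equation}\label{half}
\norm{w(t)}_\infty\le E/4+2Ee^{-\beta N}\le E/2
\end{equation}
after a further increase of $N$.

\textbf{Step 3: conclusion.} Define $t_*$ by $\rho^{t_*/T_1-1}F=R$. Use \eqref{absorb} before $t_*$, and use \eqref{half} and \eqref{raz} afterwards. This gives $\norm{w(t)}_\infty\le CFe^{-\alpha\eps t}$, which proves the theorem when $\norm{w_0}_\infty\ge1$.

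Let $0<E_0=\norm{w_0}_\infty\le1$; the case $E_0=0$ follows from uniqueness. By \eqref{half}, it remains to show $\norm w_\infty\le CE_0$ on $[0,T_2]$. Take a smooth $\phi$ with $0\le\phi\le1$ and $\partial_n\phi\ge3C_\gamma$. Set $B=\nu\norm{\phi''}_\infty+R_1\norm{\phi'}_\infty$. As long as $\norm{w(r)}_\infty\le3E_0e^{B\eps r}$, comparison with $w_d\pm E_0e^{B\eps r}(1+\eps\phi)$ and $b=y$ gives $\norm{w(r)}_\infty\le2E_0e^{B\eps r}$. By continuity this holds for all $r$. Since $\eps T_2=4N$, the proof is complete.
\end{proof}

\begin{remark}
Saturating \eqref{cubic} at any positive level gives a bounded admissible law. With $\eps=1$, it is globally exponentially stabilizing for all small $\tau$. With $\eps=\min\{1,\delta/\tau\}$, it is so for any prescribed $\tau$. Thus two boundary measurements and arbitrarily small inputs suffice, for every viscosity and every bound on the delay.
\end{remark}

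\section{Large Solutions and Sharp Thresholds.}
\subsection{Open Loop Estimates.}
The following lemma makes precise the relation $(\log y)_t\approx-u_0$. The weight in its proof is the square of the Hopf--Cole variable.

\begin{lemma}\label{L:int}
For each $T$ there is $C_0=C_0(\nu,T)\ge1$ with the following property. Let $U\ge1$, $t-s\le T$ and $|u_i|\le U$ on $[s,t]$. Let $Y$ solve \eqref{eq1}--\eqref{eq2} with a constant value $A(s)$ at time $s$, and set $A(r)=A(s)\exp(-\int_s^ru_0)$. If $A\ge C_0U$ on $[s,t]$, then
\[
A/2\le Y\le2A,\qquad |Y_x|\le2U\qquad\text{on }[0,1]\times[s,t].
\]
Consequently, any solution with these inputs and with $M>2C_0U$ on $[s,t]$ satisfies
\begin{equation}\label{Mint}
M(t)\le2M(s)\exp\Big(-\int_s^tu_0\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $N\ge4$ be large and put $C_0=3N$. For the smooth approximations we may assume $A\ge2NU$. We work on the maximal interval starting at $s$ on which $Y\ge NU$. There $-U(1+x)$ is a subsolution of \eqref{zeq}, and $U$ is a supersolution. Hence $|Y_x|\le2U$. Write $a=Y(0,r)$ and
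\[
\psi=\exp\Big(-\frac1\nu\int_0^xY\Big),\qquad Z=\int_0^1\psi\,dx .
\]
Integrating \eqref{eq1} over $(0,x)$ gives $\psi_t=\big(u_0-Y_x+(Y^2-a^2)/(2\nu)\big)\psi$. We integrate the term $Y_x\psi$ by parts and use $\int Y\psi=\nu(1-\psi(1))$. This yields
\begin{equation}\label{Zid}
Z'=u_0Z-\frac1{2\nu}\int_0^1(Y-a)^2\psi\,dx+(a-Y(1))\psi(1).
\end{equation}
We have $|Y-a|\le2Ux$, $a\ge NU\ge N$ and $\psi\le e^{-ax/(2\nu)}$. With constants depending only on $\nu$, it follows that
\[
Z=\frac\nu a\big(1+O(N^{-1})\big),\qquad\int_0^1(Y-a)^2\psi\,dx\le\frac{CU^2}{a^3},\qquad|a-Y(1)|\psi(1)\le\frac{CU}{a^2}.
\]
So \eqref{Zid} gives $(\log Z)'=u_0+O(N^{-1})$, and $Y=A\exp\big(O((1+T)/N)\big)$. For large $N$ we get $\frac23A\le Y\le\frac32A$. In particular $Y$ never reaches $NU$, and the bounds hold on all of $[s,t]$.

For \eqref{Mint}, take $A(s)=M(s)$. Comparison gives $M\le2A$ as long as $A\ge C_0U$. Since $M>2C_0U$, the function $A$ cannot reach $C_0U$.
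\end{proof}

The next lemma shows that the dominant sign takes over the whole interval almost at once.

\begin{lemma}\label{L:sweep}
There is $C_1=C_1(\nu)$ with the following property. Let $U\ge1$, $|u_i|\le U$ on $[t-2/U,t]$, and $t'=t-1/(2U)$. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $y(\cdot,t)$ has no zero, and $H(t)\le18\min_x|y(x,t)|$;
\item[(ii)] $H(t)\le C_1(U+S(t'))$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that (ii) fails with a large $C_1$. By reflection, assume $H(t)=M(t)=:18B$. Then $B\ge\max\{\nu,3U\}$. Since $e^{-1/2}>\frac12$, Lemma \ref{L:basic}(a) gives $M\ge9B$ on $[t',t]$. Lemma \ref{L:basic}(c) then gives $y(0,\cdot)\ge6B$ there. As $S(t')\le B/2<M(t')$, we also have $m(t')\le B/2$.

Consider the viscous shock
\[
\Phi(x,r)=B-2B\tanh\big(B(x+1-Br)/\nu\big).
\]
By the classical projective symmetry of Burgers' equation, which can be checked by differentiation,
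\[
Y(x,t'+r)=\lambda\big(\Phi(\lambda x,\lambda r)-Ux\big),\qquad\lambda=\frac1{1-Ur}\in[1,2],
\]
solves \eqref{eq1} for $0\le r\le1/(2U)$. Since $\tanh1>\frac34$, we have $Y\le-B/2\le y$ at time $t'$. At $x=0$ we have $Y\le6B\le y$. At $x=1$ we have $Y_x\le-U\le u_1$. Thus $y\ge Y$. At time $t$, the inequality $2x+1-B/U\le0$ gives $Y\ge2(B-U)\ge B$. This is (i).
\end{proof}

Finally, a solution driven by large inputs loses almost no time in crossing zero.

\begin{lemma}\label{L:cross}
There is $C_2=C_2(\nu)$ with the following property. Let $V\ge C_2$, $Q\ge1$, $y(\cdot,s)\le Q$, and $u_0\ge V$, $u_1\le-V$ on $[s,t]$. If
\[
\Gamma:=V(t-s)-\log Q-C_2\sqrt V\ge0,
\]
then $y(\cdot,t)\le-e^{\Gamma}$.
\end{lemma}
\begin{proof}
For use in Section 5, we construct the barriers on $[0,L]$; here $L=1$. Since $\partial_ny\le-V$, any supersolution with $|Y_x|\le V$ can be used in the comparison principle. Put $B=\sqrt{\nu V/2}$ and $k=B/(1+L)$. For large $V$ we have $V\ge1$ and $\nu\le B\le V$. We use five supersolutions in succession, restarting the time $r$ at zero for each:
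\[
\begin{array}{lll}
\text{supersolution}&\text{duration}&\text{bound at the end}\\[1mm]
Qe^{-Vr}+Vx&V^{-1}\log Q&y\le V(1+x)\\
V(1+x)/(1+Vr)&2/k&y\le B/2\\
-B-2B\tanh\big(B(x-L-1+Br)/\nu\big)&1/k&y\le-B\\
-k(1+x)/(1-kr)&1/k-1/V&y\le-V(1+x)\\
-Ve^{Vr}-Vx&\text{the remaining time}&y\le-Ve^{Vr}
\end{array}
\]
The three middle functions solve \eqref{eq1}. The first and the last leave the residual $V^2x\ge0$. All have $|Y_x|\le V$, and each starts above the preceding bound. The middle stages last at most $4/k$, and $4V/k\le C_2\sqrt V$. Hence $Vr\ge\Gamma$ at time $t$ in the last stage.
\end{proof}

\subsection{Necessity of Logarithmic Growth.}
We can now prove the converse of Theorem \ref{T:stab}.

\begin{theorem}\label{T:nec}
Let $\gamma_0,\gamma_1$ be admissible and of at most polynomial growth.
\begin{itemize}
\item[(a)] Suppose $\gamma_i(s)/\ell(s)\to\infty$ as $|s|\to\infty$, for $i=0,1$. Consider periodic sampling with any period $\tau>0$. If $A_0$ is large and $A_0\le y_0\le18A_0$, then $A_n=\min_x(-1)^ny(x,n\tau)$, $n\ge1$, tends to infinity. For the cubic law \eqref{cubic}, $A_{n+1}\ge\exp(c\tau A_n^3)$ with $c>0$.
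\item[(b)] Suppose $\gamma_0=\gamma_1=\gamma$ is odd. Then $\gamma(s)=O(\log|s|)$ if and only if there is $\tau>0$ such that, for every sampling schedule with gaps at most $\tau$, every solution converges uniformly to $w_d$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $A\le y\le18A$ at a sampling time, with $A$ large. Put $V=\min_{i,\pm}|\gamma_i(\pm A-w_d)|$, so that $V/\log A\to\infty$. During the next period, $u_0$ and $-u_1$ lie between $V$ and $U=CA^p$, for some fixed $p>0$. Let $t$ be the next sampling time. Lemma \ref{L:cross} gives $y(\cdot,t)\le-e^{\tau V/2}$, and also $y(\cdot,t-1/(2U))<0$. For large $A$ we have $e^{\tau V/2}>\max\{C_1U,2A\}$. Thus alternative (ii) of Lemma \ref{L:sweep} fails, and
\[
A'\le-y(\cdot,t)\le18A',\qquad A'=\min_x|y(x,t)|\ge e^{\tau V/2}\ge2A .
\]
Reflection and induction prove (a).

(b) One direction is Theorem \ref{T:stab} with $\eps=1$. For the other, suppose that $\gamma(s)/\log s$ is unbounded as $s\to\infty$, and fix $\tau$. By (a), we may assume that its lower limit is finite. Fix $N\ge12/\tau$ above this lower limit.

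Take a large $s$ with $\gamma(s)\ge3N\log s$. By monotonicity, $\gamma\ge N\log$ on $[s,s^3]$. Let $A^3$ be the first point in $[s^3,\infty)$ at which $\gamma=N\log$. Then $A\ge s$, and with $V=N\log A$ and $U=3V$,
\[
V\le\gamma\le U\quad\text{on }[A,A^3].
\]
Suppose $A\le w\le A^3$ at a sampling time $t_n$, and hold the inputs. Let $t_{n+1}$ be the first later time at which $\max_xw=-A$. Lemma \ref{L:cross} with $Q=2A^3$ shows that $t_{n+1}-t_n\le\tau$.

We have $m(t_n)=0$ and $m(t_{n+1})\ge A/2$. For large $A$, Lemma \ref{L:basic}(a) therefore gives $t_{n+1}-t_n\ge1/(4N)+2/U$. By Lemma \ref{L:basic}(b),
\[
M\big(t_{n+1}-1/(2U)\big)\le2A^{11/4}+4U+6\nu .
\]
Both alternatives of Lemma \ref{L:sweep} now give $H(t_{n+1})\le A^3/2$. So $A\le-w\le A^3$ at time $t_{n+1}$. Starting from $w_0=A$ and using reflection, we obtain a sampling schedule with gaps in $[1/(4N),\tau]$ and with $|w(\cdot,t_n)|\ge A$ for all $n$.
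\end{proof}

\subsection{Reduction to an Integrator.}
The following open loop theorem describes large solutions on a logarithmic scale.

\begin{theorem}\label{T:red}
Let $\Lambda_j\to\infty$, and let $y_j$ solve \eqref{eq1}--\eqref{eq2} on $[0,T]$ with inputs $u_{0,j},u_{1,j}$. Suppose that, for some $K>0$ and uniformly on $[0,T]$,
\begin{equation}\label{hyp}
|u_{i,j}|\le K\Lambda_j,\qquad\ell(H_j)\le K\Lambda_j,\qquad u_{0,j}+u_{1,j}\ge-o(\Lambda_j).
\end{equation}
Suppose also that $\ell(S_j(s_j))=o(\Lambda_j)$ at some times $s_j\to s\in(0,T)$. Then, along a subsequence, $u_{i,j}/\Lambda_j\rightharpoonup v_i$ weakly-$*$ in $L^\infty$, and
\[
\ell(y_j(x,t))/\Lambda_j\to X(t)\quad\text{locally uniformly on }[0,1]\times(s,T].
\]
The function $X$ is Lipschitz. Almost everywhere, $X'=-v_0$ on $\{X>0\}$ and $X'=v_1$ on $\{X<0\}$.

If on an interval $J\subset(s,T]$ the rescaled inputs converge uniformly and $v_0=-v_1$ is piecewise continuous, then $X'=-v_0$ almost everywhere on $J$.
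\end{theorem}
\begin{proof}
We drop the index $j$ and write $U=K\Lambda$.

\textbf{Step 1: $\ell(S)=o(\Lambda)$ uniformly on $[s_j,T]$.} Put $R=\max\{2C_0U,S(s_j)\}=e^{o(\Lambda)}$, and suppose $S(t)>R$. Let $t_1\in[s_j,t)$ be the last time at which $S=R$, and let $t_2=t_1+1/(2U)$. If $t\le t_2$, Lemma \ref{L:basic}(a) and its reflection give $S(t)\le CR$.

If $t>t_2$, then $y(\cdot,t_2)$ changes sign. So Lemma \ref{L:sweep} gives $H(t_2)\le CR$. Multiplying \eqref{Mint} by its reflection, we obtain
\[
S(t)^2\le M(t)m(t)\le4H(t_2)^2\exp\Big(-\int_{t_2}^t(u_0+u_1)\Big)\le e^{o(\Lambda)}.
\]

\textbf{Step 2: convergence.} Let $\xi(t)=\ell(y(0,t))/\Lambda$. By Step 1 and Lemma \ref{L:sweep},
\[
\ell(y(x,t))/\Lambda=\xi(t)+o(1)\quad\text{uniformly on }[0,1]\times[s_j+1/U,T].
\]
Fix $\eta>0$ and take $t_1<t_2$ in this time interval. Suppose first that $\xi(t_1)\ge K(t_2-t_1)+\eta$. Lemma \ref{L:int} applies to the solutions that start at $t_1$ from the minimum and from the maximum of $y(\cdot,t_1)$. These enclose $y$, so
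\begin{equation}\label{incr}
\xi(t_2)-\xi(t_1)=-\frac1\Lambda\int_{t_1}^{t_2}u_0+o(1).
\end{equation}
If $-\xi(t_1)\ge K(t_2-t_1)+\eta$, the same holds with $u_1$ in place of $-u_0$. In the remaining case, we use the bound $|\xi(t_2)|\le|\xi(t_1)|+K(t_2-t_1)+o(1)$ from Lemma \ref{L:basic}(a). In all cases,
\[
|\xi(t_2)-\xi(t_1)|\le3K(t_2-t_1)+2\eta+o(1)
\]
uniformly. Since $\eta$ is arbitrary, the Arzel\`a--Ascoli argument gives a Lipschitz limit $X$. Passing to the limit in \eqref{incr} and its reflection gives the equations on $\{X\ne0\}$.

\textbf{Step 3: the zero set.} Let $t_0$ be an interior point of $J$ at which $X=0$ and $v_0$ is continuous. Suppose $v_0(t_0)=2c>0$. For large $j$, we have $u_0\ge c\Lambda$ and $u_1\le-c\Lambda$ on a fixed interval to the right of $t_0$. Lemma \ref{L:cross}, with $\log Q=o(\Lambda)$, gives $X(t)\le-c(t-t_0)$ there. The case $v_0(t_0)<0$ follows by reflection. But $X'=0$ almost everywhere on $\{X=0\}$. Hence $v_0=0=-X'$ almost everywhere on $J\cap\{X=0\}$.
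\end{proof}

\subsection{Sharp Thresholds.}
We consider three classes of timings, each with a constant $\kappa_*$:
\[
\text{periodic sampling: }\kappa_*=2;\qquad\text{constant delay: }\kappa_*=\frac\pi2;\qquad\text{all $\tau$-timings: }\kappa_*=\frac32 .
\]
For $\kappa>0$, the limit problem for a fixed timing is
\begin{equation}\label{dde}
X'(t)=-\kappa X(\sigma(t)),\qquad t\ge0 .
\end{equation}
Here $X_t=X(t+\cdot)\in C[-\tau,0]$ denotes the history, and a constant delay is read as $\sigma(t)=t-\tau$. For the third class as a whole, the limit problem is
\begin{equation}\label{ddi}
\kappa\min_{[t-\tau,t]}X\le-X'(t)\le\kappa\max_{[t-\tau,t]}X\quad\text{for almost all }t\ge0 .
\end{equation}
The following facts are classical. The constant $\pi/2$ can be found in \cite{HV}, and $3/2$ is due to Myshkis and Yorke \cite{My,Yo}. We recall the arguments in the form that we need.

\begin{lemma}\label{L:lin}
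(a) If $\kappa\tau<\kappa_*$, there are $C,\mu>0$ such that $|X(t)|\le Ce^{-\mu t}\norm{X_0}_\infty$ for all solutions of \eqref{dde} in the first two classes, and of \eqref{ddi} in the third.

(b) If $\kappa\tau>\kappa_*$, the class contains a piecewise continuous timing with $\sigma(t+P)=\sigma(t)+P$, for some $P>0$, with the following property. There are a continuous seminorm $\Pi$ on $C[-\tau,0]$ with $\Pi(1)>0$, and constants $C_3>0$ and $\mu>\mu'\ge0$, such that solutions of \eqref{dde} satisfy, for $T\in P\mathbb N$,
\[
\Pi(X_T)=e^{\mu T}\Pi(X_0),\qquad\max_{[0,T]}|X|\le C_3\big(e^{\mu T}\Pi(X_0)+e^{\mu'T}\norm{X_0}_\infty\big).
\]
\end{lemma}
\begin{proof}
For periodic sampling, $X(t)=(1-\kappa t)X(0)$ on $[0,\tau]$. Both claims follow, with $P=\tau$ and $\Pi(\phi)=|\phi(0)|$.

For constant delay, all roots of $\lambda+\kappa e^{-\lambda\tau}=0$ lie in the open left half-plane if $\kappa\tau<\pi/2$. If $\kappa\tau>\pi/2$, the rightmost roots are a simple pair $\lambda,\bar\lambda$ with real part $\mu>0$. Both claims follow from the spectral decomposition in \cite[Chapter 7]{HV}, with $P=\tau$ and
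\[
\Pi(\phi)=\Big|\phi(0)-\kappa\int_{-\tau}^0e^{-\lambda(r+\tau)}\phi(r)\,dr\Big|,\qquad\Pi(1)=e^{\mu\tau}.
\]

For (b) in the third class, let $P=\tau+1/\kappa$ and $\sigma(t)=\max\{nP,t-\tau\}$ on $[nP,(n+1)P)$. Then $X(P)=(\frac12-\kappa\tau)X(0)$, and we take $\Pi(\phi)=|\phi(0)|$.

For (a) in the third class, Gronwall's inequality controls any bounded time interval. So we may increase $\tau$ until $1\le\kappa\tau<\frac32$. Put $\eta=\frac12(\frac32-\kappa\tau)$. Suppose $|X|\le1$ on $[t-3\tau,t]$ and $X(t)>1-\eta$. We claim that $X>\eta$ on $[t-\tau,t]$. Otherwise, let $t_0\in[t-\tau,t)$ be the last time at which $X=\eta$. Since $|X'|\le\kappa$ on $[t-2\tau,t]$, we get $X'(r)\le\kappa\min\{1,\kappa(t_0+\tau-r)\}$ on $[t_0,t]$. Integration gives $X(t)\le\eta+\kappa\tau-\frac12=1-\eta$, a contradiction.

Thus $|X|$ decreases with speed at least $\kappa\eta$ while it exceeds $1-\eta$. By homogeneity, the maximum of $|X|$ over a window of length $3\tau$ does not increase. It shrinks by the factor $1-\eta$ within time $3\tau+1/\kappa$.
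\end{proof}

\begin{theorem}\label{T:sharp}
Let $\nu>0$ and $w_d\in\mathbb R$. Let $\gamma_0,\gamma_1$ be admissible, with $\gamma_i(s)/\ell(s)\to\kappa\in(0,\infty)$ as $|s|\to\infty$. Fix one of the three classes of timings.
\begin{itemize}
\item[(a)] If $\kappa\tau<\kappa_*$, there is $R$ such that $\limsup_{t\to\infty}\norm{w(t)}_\infty\le R$ for every $y_0\in C[0,1]$ and every timing in the class.
\item[(b)] If $\kappa\tau>\kappa_*$, there is a timing in the class for which every sufficiently large constant $y_0$ gives an unbounded solution.
\end{itemize}
\end{theorem}
\begin{proof}
We first check \eqref{hyp} for the closed loop. Suppose $\ell(H)\le\Lambda$ on $[t_0,t_0+\tau]$, with $\Lambda\ge1$. By Lemma \ref{L:growth}, there is a nondecreasing function $K(\cdot)\ge1$ such that
\begin{equation}\label{KT}
\ell(H)\le K(T)\Lambda\quad\text{on }[t_0,t_0+T].
\end{equation}
For fixed $T$, the inputs are thus bounded by some $U=O(\Lambda)$ on $[t_0+\tau,t_0+T]$. As $\Lambda\to\infty$, we have uniformly on this interval
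\begin{equation}\label{inputs}
u_0=\kappa\,\ell(y(0,\sigma))+o(\Lambda),\qquad u_1=-\kappa\,\ell(y(1,\sigma))+o(\Lambda).
\end{equation}
From time $t_0+2\tau+1$ on, Lemma \ref{L:basic}(c) gives $y(1,\sigma)\le y(0,\sigma)+U$. Also $\ell(a+U)-\ell(a)\le2\ell(U)=o(\Lambda)$ for all $a$. So \eqref{hyp} holds on $[t_0+2\tau+1,t_0+T]$.

(a) Call the maximum of $\ell(H)$ on a window $[n\tau,(n+1)\tau]$ the \emph{size} of that window. We claim that there are $T$ and $\Lambda_*\ge1$ such that any window of size $\Lambda\ge\Lambda_*$ is followed, within time $T$, by a window of size at most $\Lambda/2$. By \eqref{KT}, a window of size below $\Lambda_*$ is followed at once by one of size at most $K(2\tau)\Lambda_*$. So the claim implies $\limsup\ell(H)\le K(T+\tau)K(2\tau)\Lambda_*$, which is (a).

Put $t_a=2\tau+2$ and $t_b=t_a+2\tau$. Choose a multiple $T_1>t_b+\tau$ of $\tau$ with
\[
1+\kappa(T_1-\tau-t_b)\ge8K(t_b).
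\]
By Lemma \ref{L:lin}(a), choose a larger multiple $T$ of $\tau$ with the following property. A solution of the limit problem on $[T_1+2\tau,T]$, with history bounded by $K(T_1+2\tau)$, is bounded by $\frac14$ on $[T-\tau,T]$.

Suppose that the claim fails for this $T$, along a sequence of solutions and windows with $\Lambda\to\infty$. Shift each window to $[0,\tau]$. After passing to a subsequence, one of two cases occurs.

\emph{Case 1: $S>2C_0U$ throughout $[t_a,T_1]$.} On this interval, Lemma \ref{L:basic}(c) gives $M/2\le y(0,\cdot)\le M$ and $m/2\le-y(1,\cdot)\le m$. Set $F=\Lambda^{-1}\log(Mm)\ge0$. By \eqref{inputs}, \eqref{Mint} and its reflection,
\[
F(t_2)\le F(t_1)-\kappa\int_{t_1}^{t_2}F(\sigma(r))\,dr+o(1),\qquad t_a+\tau\le t_1\le t_2\le T_1 .
\]
In particular, $F(\sigma(r))\ge F(t)-o(1)$ for $t_b\le r\le t\le T_1$. Inserting this with $t_1=t_b$ gives
\[
\big(1+\kappa(t-t_b)\big)F(t)\le2K(t_b)+o(1).
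\]
Hence the window $[T_1-\tau,T_1]$ has size at most $(\frac14+o(1))\Lambda$, a contradiction.

\emph{Case 2: $S\le2C_0U$ at some time in $[t_a,T_1]$.} Theorem \ref{T:red} gives a limit $X$ on $(T_1,T]$. On $[T_1+2\tau,T]$, both $u_0/\Lambda$ and $-u_1/\Lambda$ equal $\kappa X(\sigma)+o(1)$, by \eqref{inputs}. In the first two classes $\sigma$ is fixed, so $X$ solves \eqref{dde}. In the third class, the weak limits $v_0$ and $-v_1$ lie between the two bounds in \eqref{ddi}. This gives \eqref{ddi} on $\{X\ne0\}$. It also holds almost everywhere on $\{X=0\}$, where $X'=0$. In all classes, the window $[T-\tau,T]$ has size at most $(\frac14+o(1))\Lambda$, a contradiction.

(b) Take the timing of Lemma \ref{L:lin}(b), and put $D=\max\{3C_3,1/\Pi(1)\}$. Choose $T\in P\mathbb N$ with
\[
T>4\tau+2,\qquad e^{\mu T}\ge3,\qquad De^{\mu'T}\le e^{\mu T}.
\]
Let $y_0$ be a positive constant. Extend $y$ to $t<0$ by this constant, with zero inputs; these inputs also satisfy \eqref{hyp}. Let $\Lambda_n=\Pi\big(\ell(y(0,nT+\cdot))\big)$. Call $n$ \emph{good} if
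\[
\ell(H)\le D\Lambda_n\ \text{ on }[(n-1)T,nT],\qquad S=0\ \text{ at some time in }[nT-2\tau-1,\,nT-\tau-1].
\]
The index $0$ is good, and $\Lambda_0=\Pi(1)\ell(y_0)$. It suffices to find $\Lambda_*$, independent of $n$ and $y_0$, with the following property: if $n$ is good and $\Lambda_n\ge\Lambda_*$, then $n+1$ is good and $\Lambda_{n+1}\ge2\Lambda_n$.

If there is no such $\Lambda_*$, take counterexamples with $\Lambda=\Lambda_n\to\infty$, and shift $nT$ to $0$. Theorem \ref{T:red} and \eqref{inputs} give a uniform limit $X$ on $[-\tau,T]$. It solves \eqref{dde}, with $\Pi(X_0)=1$ and $\norm{X_0}_\infty\le D$. Therefore
\[
\Lambda_{n+1}/\Lambda_n\to e^{\mu T}\ge3,\qquad\max_{[0,T]}|X|\le2C_3e^{\mu T}<De^{\mu T}.
\]
Moreover, $X$ does not vanish identically on $[T-2\tau-1,T-\tau-1]$, since otherwise $X_T=0$. At a time where $X\ne0$, we have $S=0$ for large $\Lambda$. So $n+1$ is good and $\Lambda_{n+1}\ge2\Lambda_n$, a contradiction.
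\end{proof}

\begin{remark}
Theorem \ref{T:sharp} concerns boundedness. Convergence to $w_d$ also depends on the law at moderate amplitudes, and we have proved it under the smallness condition of Theorem \ref{T:stab}. We make no claim when $\kappa\tau=\kappa_*$.
\end{remark}

\section{2D Viscous Burgers' Equation.}
Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain. The equation in \cite{KP2,SK} has the convection term $y(\nabla y\cdot\mathbf 1)$, with $\mathbf 1=(1,1)$. After multiplying $y$ by $\sqrt2$, it reads
\begin{equation}\label{2d}
y_t-\nu\Delta y+y\,\mathbf e\cdot\nabla y=0\ \text{ in }\Omega,\qquad\partial_ny=u(x,t)\ \text{ on }\partial\Omega,\qquad y_0\in C(\overline\Omega),
\end{equation}
where $|\mathbf e|=1$. The feedback of \cite{KP2,SK} becomes $u=-\gamma(w)$ with an admissible cubic $\gamma$. Put $\zeta=\mathbf e\cdot x-\min_{\overline\Omega}\mathbf e\cdot x$, with range $[0,L]$.

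Existence, uniqueness and comparison hold as in Section 2. The reflection is replaced by $(y,\mathbf e)\mapsto(-y,-\mathbf e)$. Take a smooth $\phi\ge0$ with $\partial_n\phi\ge1$. If $|u|\le U$ on $[s,t]$ and $U\ge1$, then $(H(s)+U)e^{CU(r-s)}+U\phi$ is a supersolution for large $C=C(\nu,\Omega)$. Hence
\begin{equation}\label{grow2}
H(t)\le C(H(s)+U)e^{CU(t-s)} .
\end{equation}
Lemma \ref{L:cross} holds when $u\le-V$, with $C_2=C_2(\nu,L)$. Indeed, its barriers, regarded as functions of $\zeta$, satisfy $|\nabla Y|\le V$.

\begin{theorem}\label{T:2da}
Let $\gamma$ be admissible, with $c|s|^a\le|\gamma(s)|\le C|s|^b$ for $|s|\ge1$, where $c>0$ and $0<a\le b$. For any $\tau>0$, let $u(x,t)=-\gamma(w(x,n\tau))$ on $[n\tau,(n+1)\tau)$. Then $\min_{\overline\Omega}(-1)^ny(\cdot,n\tau)\to\infty$ for every sufficiently large constant $y_0$.
\end{theorem}
\begin{proof}
Let $A_0=y_0$, $V_n=c(A_n/2)^a$, $A_{n+1}=e^{\tau V_n/2}$ and $\eta=a/(2b)\le\frac12$. For large $A_0$, the sequence $A_n$ increases to infinity. We show by induction that
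\[
A_n\le(-1)^ny(\cdot,n\tau)\le A_{n+1}^\eta .
\]
This is clear for $n=0$. If it holds for $n$, then $V_n\le(-1)^{n+1}u\le CA_{n+1}^{a/2}$ during the next period. Lemma \ref{L:cross}, with $\log Q=\eta\log A_{n+1}\le\tau V_n/4$, gives the lower bound for $n+1$. By \eqref{grow2},
\[
\log H((n+1)\tau)\le CA_{n+1}^{a/2}\le\eta\tau V_{n+1}/2=\log A_{n+2}^\eta ,
\]
which is the upper bound.
\end{proof}

We repair the law by switching to a fixed input when the boundary values have recently been large. Let $\mathbf n$ be the outward normal and $c_*=\min\{\gamma(1),-\gamma(-1)\}$. Set
\begin{equation}\label{switch}
u(x,t)=\begin{cases}-\gamma\big(w(x,\sigma(t))\big)&\text{if }|w|\le R\text{ on }\partial\Omega\times[(\sigma(t)-1)^+,\sigma(t)],\\ c_*\,\mathbf e\cdot\mathbf n(x)&\text{otherwise.}\end{cases}
\end{equation}
This input is bounded and uses only boundary measurements. Besides the samples, it needs the recent peak of $|w|$ on the boundary.

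\begin{theorem}\label{T:2db}
Let $\gamma$ be admissible and $R\ge2|w_d|+2+c_*L$. There are $\tau,\alpha,C>0$ such that, for every $\tau$-timing and every $y_0\in C(\overline\Omega)$, the solution of \eqref{2d}, \eqref{switch} satisfies
\[
\norm{w(t)}_\infty\le Ce^{-\alpha t}\norm{w_0}_\infty,\qquad t\ge0 .
\]
\end{theorem}
\begin{proof}
Let $\tau\le\frac14$. We use the H\"older estimate for linear conormal problems with bounded coefficients \cite[Chapter VI]{Li}. If $r\le r'\le r+1$, and $|y|\le B$ and $|w|,|u|\le E$ on $[r-\frac12,r']$, then
\begin{equation}\label{holder}
\norm{w(r')-w(r)}_\infty\le CE(r'-r)^{\beta},
\end{equation}
where $C,\beta>0$ depend only on $B,\nu,\Omega$.

Suppose that the first line of \eqref{switch} is active at a time $t\ge2$, and write $\sigma=\sigma(t)$. For $r\in(\sigma-1,\sigma]$, the supersolution $R+|w_d|+(1+\zeta)/(r-\sigma+1)$ lies above $y$ on the boundary, and hence everywhere. With \eqref{grow2}, this gives $H\le C$ on $[\sigma-\frac12,t]$. By \eqref{holder}, for small $\tau$,
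\begin{equation}\label{close}
\norm{w(t)-w(\sigma(t))}_\infty\le1 .
\end{equation}

For $t\ge2$, consider the supersolution
\[
Y=\max\big\{|w_d|+2,\ H(2)e^{-c_*(t-2)}\big\}+c_*\zeta .
\]
When the second line of \eqref{switch} is active, $u=\partial_nY$. When the first line is active and $y>Y$ at a boundary point $x$, \eqref{close} gives $w(x,\sigma(t))\ge1$. So $u\le-c_*\le\partial_nY$ there. Comparison and reflection yield
\[
H(t)\le\max\big\{|w_d|+2,\ H(2)e^{-c_*(t-2)}\big\}+c_*L .
\]
Let $t_*\ge2$ be the first time at which the maximum equals $|w_d|+2$. Then $|w|\le R$ after $t_*$, and the first line of \eqref{switch} is always active after $t_*+2$.

From then on, Step 2 in the proof of Theorem \ref{T:stab} applies with $\eps=1$ and small $\tau$. We replace $x$ by $\zeta$ in $g$, and Lemma \ref{L:time} by \eqref{holder}. Since $H(2)\le C(1+\norm{w_0}_\infty)$ by \eqref{grow2}, we obtain $\norm{w(t)}_\infty\le C(1+\norm{w_0}_\infty)e^{-\alpha t}$.

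It remains to treat sufficiently small $\norm{w_0}_\infty$. The barrier in Step 3 of that proof gives $\norm w_\infty\le C\norm{w_0}_\infty\le1$ on $[0,T_2+4]$, with the first line active throughout. Then $t_*=2$, and \eqref{half} and \eqref{raz} complete the proof.
\end{proof}

\begin{remark}
We have not decided whether saturation alone, without the switch, is sufficient in 2D. The logarithmic characterization and the thresholds are proved only in 1D.
\end{remark}

\end{document}
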